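# Critical number of small examples for categorization in fully connected multi-state networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully connected Hebbian network of $N$ neurons with $Q$ states is trained with $s$ small examples of each of $p$ binary concepts. We ask how many examples are needed for a concept to appear in equilibrium, and whether the threshold $\theta$ of the neurons can lower this number. The problem is treated rigorously, at temperature $T>0$, in the limit where the total number of examples per neuron diverges. For error-free pieces of mean size $k$, with $1\le k\ll p$, the critical number is $s_c\simeq pN/k^2$. Below it no concept is recognized, for any $Q$, any threshold and any bounded load $p/N$. At vanishing load, and for neurons with a concave mean response, the categorization phase is determined exactly, and its typical states recognize a single concept. This covers continuous neurons with any threshold, three-state neurons with $\theta\le T\ln4$, and every $Q$ at $\theta=0$. For these neurons the phase begins precisely at $s_c$ throughout an explicit range of low temperatures and thresholds.

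## I. Introduction

An attractor network can form a representation of patterns that it has never seen. When enough examples of a concept are stored by a Hebbian rule, a state close to the concept itself becomes stable. This categorization problem was first studied for binary neurons [1,2], and then for multi-state neurons, which accept "small" examples with many bits turned off [3].

The fully connected multi-state network was analyzed in replica-symmetric theory by Erichsen, Theumann and Dominguez [4]. They found that examples of low activity are favorable, and they compared learning from error-free small examples with assembling a puzzle. They also found that a suitable threshold can raise the capacity above that of the binary network. More recent studies, for binary neurons, have used replica-symmetric and spectral methods [5–7], in one case with blank entries in the examples [6].

The puzzle suggests three questions. First, how many pieces are needed when they are very small and come from many different puzzles? Second, can graded neurons or a well-chosen threshold reduce that number? Third, does the network assemble one puzzle, or a little of each?

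Replica symmetry cannot settle these questions, because the concepts must compete with a spin glass. The free energy of the Hopfield model with independent patterns has recently been obtained [8], but the results closest to ours concern the Sherrington–Kirkpatrick model with one ferromagnetic direction. Its free energy was given by Chen [9], and Toulouse [10] had predicted that its spin-glass–ferromagnet boundary does not depend on temperature. Pei [11] proved this for Ising spins. He used a reduction of Dey and Kang [12] and Lopatto's theorem [13] that the Parisi measure has no gap at the origin. The network differs from that model in three respects: the synapses are dependent and may be sparse, the number of concepts may diverge, and the neurons have a variable activity.

The purpose of this paper is to answer the three questions at $T>0$, when the total number of examples per neuron diverges. We prove a lower bound on the number of examples that holds for every $Q$, every threshold and every bounded load. At vanishing load, and for neurons with a concave mean response, we find the exact phase boundary, show that it attains the bound, and exclude mixtures of concepts.

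The paper is organized as follows. The model and the theorems are stated in Sec. II, and the proofs are given in Sec. III. The results are made explicit for discrete neurons in Sec. IV and for continuous neurons in Sec. V. We conclude in Sec. VI.

## II. The model

Each neuron $S_i$, $i=1,\dots,N$, takes $Q\ge2$ equidistant values from $-1$ to $1$, or any value in $[-1,1]$ if $Q=\infty$. We write $\mathrm{Tr}$ for the uniform average over states. The concepts $\xi_i^\mu=\pm1$, $\mu=1,\dots,p$, are independent and unbiased, and $\alpha=p/N$ is the load.

The examples are $\xi_i^{\mu\rho}=\xi_i^\mu\lambda_i^{\mu\rho}$, $\rho=1,\dots,s$. The independent variables $\lambda_i^{\mu\rho}$ equal $+1$, $0$ or $-1$ with probabilities $(a+b)/2$, $1-a$ and $(a-b)/2$, where $0<b\le a\le1$. Thus an example has $k=aN$ active bits on average, and none of them is wrong if $a=b$. The synapses are

$$J_{ij}=\frac1N\sum_{\mu,\rho}\xi_i^{\mu\rho}\xi_j^{\mu\rho}\qquad(i\ne j).\tag{1}$$

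We define

$$\gamma=a-b^2,\qquad \Delta=\gamma\sqrt{\alpha s},\qquad s_c=\frac{\alpha\gamma^2}{b^4}.\tag{2}$$

The threshold $\theta\ge0$ and the temperature $T=1/\beta>0$ are fixed in units of $\Delta$, so that the Hamiltonian is

$$H=-\frac1\Delta\sum_{i<j}J_{ij}S_iS_j+\theta\sum_iS_i^2.\tag{3}$$

The categorization overlaps $m_\mu=N^{-1}\sum_i\xi_i^\mu S_i$ form a vector $\mathbf m\in\mathbb R^p$. The dynamical activity is $a_D=N^{-1}\sum_iS_i^2$.

The parameters $p,s,a,b$ may depend on $N$ in any way such that, as $N\to\infty$,

$$aN\ge1,\qquad\alpha=O(1),\qquad\alpha s\to\infty,\qquad s/s_c\to K^2,\quad 0<K<\infty.\tag{4}$$

Given the other conditions, $\alpha s\to\infty$ holds whenever $k\ll p$. For the puzzle, $a=b$, we then have $s_c\simeq pN/k^2$, and the pieces may be of bounded size. Since all such sequences are allowed, one may also take $N\to\infty$ first and the other limits afterwards.

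We say that a property holds *in equilibrium* if, for some $c>0$, the states that violate it have Gibbs probability below $e^{-cN}$, with probability tending to one over the concepts and examples.

**Theorem 1.** *Assume (4) with $K<1$. For every $Q$, $\theta$, $T>0$ and $\delta>0$, one has $\max_\mu|m_\mu|\le\delta$ in equilibrium.*

For the converse we introduce

$$\phi(\kappa,x)=\ln\mathrm{Tr}\,e^{xS+\kappa S^2},\qquad v(\kappa)=\phi_{xx}(\kappa,0).\tag{5}$$

We require the mean response of an isolated neuron to be concave for positive fields,

$$\phi_{xxx}(-\beta\theta,x)\le0\qquad(x\ge0).\tag{6}$$

This is the Griffiths–Hurst–Sherman condition, and it is verified for the cases of interest in Secs. IV and V.

**Theorem 2.** *Assume (4), (6) and $\alpha\to0$. There is a nonempty compact set $\mathcal M\subset[0,1]$, depending only on $Q,K,T,\theta$, with the following properties.*

*(a) For every $\delta>0$, in equilibrium, $\mathbf m$ lies within Euclidean distance $\delta$ of $\pm m\,\mathbf e_\mu$ for some coordinate vector $\mathbf e_\mu$ and some $m\in\mathcal M$.*

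*(b) One has $\min\mathcal M>0$ if*

$$K>1\qquad\text{and}\qquad K\,v\!\left(\frac{\beta}{2K}-\beta\theta\right)>T,\tag{7}$$

*and $\mathcal M=\{0\}$ otherwise.*

*(c) In the range*

$$v(\beta/2-\beta\theta)\ge T\tag{8}$$

*condition (7) is equivalent to $K>1$, and $\max\mathcal M\to0$ as $K\downarrow1$.*

## III. Mean-field theory

### A. Equivalent network with Gaussian synaptic noise

We first show that the examples act as the concepts plus a Gaussian noise, much as synaptic dilution does in the replica theory of Sompolinsky [14]. With independent standard Gaussian variables $G_{ij}$, let

$$\tilde H=-\sum_{i<j}\Big(\frac{G_{ij}}{\sqrt N}+\frac KN\sum_\mu\xi_i^\mu\xi_j^\mu\Big)S_iS_j+\theta\sum_iS_i^2.\tag{9}$$

Denote by $Z(\mathcal A)$ and $\tilde Z(\mathcal A)$ the partition functions of $H$ and $\tilde H$ restricted to a set $\mathcal A$ of states.

**Lemma 1.** *Assume (4). If $\mathcal A$ has positive weight and depends only on the concepts, then $N^{-1}[\ln Z(\mathcal A)-\ln\tilde Z(\mathcal A)]\to0$ in probability.*

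*Proof.* Put $\epsilon=(\alpha s)^{-1/2}$, $n=\gamma N$ and $K_N=\sqrt{s/s_c}=sb^2/\Delta$. Since $b^2/\gamma=K_N\alpha\epsilon\to0$, we have $a\le2\gamma$ and $n\ge1/2$ for large $N$. Below, $C$ denotes constants independent of $N$.

We condition on the concepts and assume that the matrix $(\xi_i^\mu)$ has norm at most $C\sqrt N$, which holds with probability tending to one. The variables $z_i^{\mu\rho}=\xi_i^\mu(\lambda_i^{\mu\rho}-b)$ are independent and centered, with variance $\gamma$, $|z|\le2$ and $\mathbb E|z|\le4\gamma$. We have

$$\frac1\Delta\sum_{i<j}J_{ij}S_iS_j=\frac{K_N}N\sum_{i<j}\sum_\mu\xi_i^\mu\xi_j^\mu S_iS_j+U(S,S)+\frac1\beta\sum_{\mu,\rho}Y_{\mu\rho}(S),$$

where

$$U(S,S')=\frac b{N\Delta}\sum_{\mu,\rho,j}z_j^{\mu\rho}S_j'\sum_{i\ne j}\xi_i^\mu S_i,\qquad Y_{\mu\rho}=\frac{\beta\epsilon}n\sum_{i<j}z_i^{\mu\rho}z_j^{\mu\rho}S_iS_j .$$

Replacing $K_N$ by $K$ changes the energy by $o(N)$, uniformly in $S$. The form $U$ is a sum of independent centered terms bounded by $4\epsilon$, with total variance at most $CN\epsilon$. Being bilinear, it is extremal at one of the $4^N$ pairs of sign vectors. Bernstein's inequality therefore gives $\max|U|=O(N\sqrt\epsilon)$ with probability tending to one, and $U$ may be dropped.

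We now replace the $Y_{\mu\rho}$ one at a time, by Lindeberg's method. Let $Y$ be one of them, let $\langle\cdot\rangle$ be any probability average independent of $Y$, and set

$$R=\ln\langle e^Y\rangle-\langle Y\rangle-\tfrac12\big(\langle Y^2\rangle-\langle Y\rangle^2\big).$$

We claim that

$$\mathbb ER^2\le C\epsilon^6.\tag{10}$$

Taylor's formula for $t\mapsto\ln\langle e^{tY}\rangle$ gives $R^2\le2\langle Y^6e^{4|Y|}\rangle$. With $L=\sum_i|z_i|$ we have

$$|Y|\le\frac{\beta\epsilon}{2n}\big[(z\cdot S)^2+2L\big],$$

so that $\mathbb EY^{12}\le C\epsilon^{12}$ by Rosenthal's inequality.

On the event $L\le n/\sqrt\epsilon$ one has $|z\cdot S|\le n/\sqrt\epsilon$. For $t$ up to this value, Bernstein's inequality gives $\Pr(|z\cdot S|>t)\le2\exp(-t^2\sqrt\epsilon/4n)$. Hence $e^{8|Y|}$ has bounded expectation on this event when $\epsilon$ is small. By the Cauchy–Schwarz inequality, the event contributes $O(\epsilon^6)$ to (10).

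On its complement we use $|Y|\le\beta L^2$, which gives $R^2\le Ce^{L/2}$. As $\mathbb Ee^L\le e^{16n}$, this part contributes at most $C\exp[16n-n/(2\sqrt\epsilon)]=O(\epsilon^6)$. This proves (10).

The Gaussian process $(\beta\epsilon/N)\sum_{i<j}G_{ij}^{\mu\rho}S_iS_j$ has the same mean and covariance as $Y_{\mu\rho}$, and it satisfies (10) without truncation. Each replacement thus changes $\mathbb E\ln Z(\mathcal A)$ by $O(\epsilon^3)$. There are $ps=N/\epsilon^2$ replacements. They lead to (9), with total error $O(N\epsilon)$.

Finally, $\mathbb E(\ln\langle e^Y\rangle)^2\le C\epsilon^2$, so the Efron–Stein inequality bounds the conditional variance of both logarithms by $CN$. ∎

### B. Absence of categorization below $s_c$

*Proof of Theorem 1.* We use the second-moment method for spiked matrices [15]. Let $\tilde Z_t$ be the partition function of (9) with the coefficient $K$ of the first concept changed to $t$. Fix $K<t<1$. Then

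$$\frac{\tilde Z(|m_1|>\delta)}{\tilde Z}\le C\,\frac{\tilde Z_t}{\tilde Z_0}\,e^{-\beta(t-K)N\delta^2/2}.\tag{11}$$

Condition on the other concepts. We may write $\ln\tilde Z_0=\Psi(G)$ and $\ln\tilde Z_t=\Psi(G')$, where $G'_{ij}=G_{ij}+t\xi_i^1\xi_j^1/\sqrt N$ and $\Psi$ is a fixed function with Lipschitz constant at most $\beta\sqrt N$. By Gaussian concentration, deviations of $\Psi(G)$ from its mean by any fixed multiple of $N$ have exponentially small probability.

The density of the law of $G'$ with respect to that of $G$ has second moment at most

$$\mathbb E\exp\Big[\frac{t^2}{2N}(\xi\cdot\xi')^2\Big]\le(1-t^2)^{-1/2},$$

where $\xi$ and $\xi'$ are independent sign vectors. By the Cauchy–Schwarz inequality, $\Psi(G')$ is exponentially concentrated around the same value $\mathbb E\Psi(G)$.

Hence (11) is exponentially small, except with exponentially small probability. Summing over the $O(N)$ concepts and applying Lemma 1 completes the proof. ∎

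### C. The free-energy functional

Let $\zeta$ be a probability measure on $[0,1]$, write $\zeta(t)=\zeta([0,t])$, and let $u\in\mathbb R$. Define $\Phi$ by the Parisi equation

$$\Phi_t+\tfrac12\beta^2\big(\Phi_{xx}+\zeta(t)\Phi_x^2\big)=0,\qquad\Phi(1,x)=\phi\big(\tfrac12\beta^2(u-1)-\beta\theta,\,x\big).\tag{12}$$

Since $\phi_\kappa=\phi_{xx}+\phi_x^2$, the solution is $\phi(\frac12\beta^2(u-t)-\beta\theta,x)$ for $t$ above the support of $\zeta$.

For given fields $h_i$, put

$$Z_u=\mathrm{Tr}\exp\Big\{\frac\beta{\sqrt N}\sum_{i<j}G_{ij}S_iS_j+\beta\sum_i(h_iS_i-\theta S_i^2)-\frac{\beta^2N}4(a_D-u)^2\Big\}.$$

Guerra's bound [16] states that, for every $\zeta$,

$$\frac1N\mathbb E\ln Z_u\le\frac1N\sum_i\Phi(0,\beta h_i)+\frac{\beta^2}4\Big(\int t^2d\zeta-u^2\Big)+O(N^{-1/2}).\tag{13}$$

The Parisi formula for bounded spins [17] states that, when all $h_i$ are equal, the left side converges to the minimum over $\zeta$ of the right side. We use both in the form of Ref. [18] (Theorem 1.1, Remark 1.3 and Proposition 2.1). The interpolation that proves (13) is unchanged when the fields vary with the site. The error term accounts for the missing diagonal couplings.

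We also need the standard calculus of Eq. (12) [19,20]. It is usually written for the final condition $\ln\cosh x$, but it requires only a smooth final condition with positive second derivative and bounded derivatives of all positive orders. The function $\Phi$ is even and smooth in $x$. Its $x$-derivatives are bounded and depend continuously on $(u,\zeta)$, with $|\Phi_x|\le1$ and $\Phi_{xx}>0$. Moreover,

$$\Phi(0,x)=\max_c\mathbb E\Big[\Phi\Big(1,\,x+\beta^2\!\int_0^1\!\zeta c\,dt+\beta W_1\Big)-\frac{\beta^2}2\!\int_0^1\!\zeta c^2dt\Big],\tag{14}$$

where $W$ is a Brownian motion and $c$ is an adapted control. The maximizer is $c_t=\Phi_x(t,X_t)$, where $dX=\beta^2\zeta\Phi_xdt+\beta\,dW$ and $X_0=x$. Along this process,

$$d\Phi_x=\beta\Phi_{xx}dW,\qquad d\Phi_{xx}=-\beta^2\zeta\Phi_{xx}^2dt+\beta\Phi_{xxx}dW.\tag{15}$$

By (14), $\Phi(0,x)$ is convex in $\zeta$, and the convexity is strict. Indeed, equality at the midpoint of $\zeta\ne\zeta'$ would force $\int(\zeta-\zeta')c\,dt=0$ almost surely, whereas this variable has positive variance by (15).

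A mixture of concepts produces a field that varies with the site. We therefore allow any law $\omega$ on $[0,\infty)$ with finite second moment for the modulus of the field, and define

$$F(u,\omega,\zeta)=\int\Big[\Phi(0,\beta h)-\frac{\beta h^2}{2K}\Big]d\omega(h)+\frac{\beta^2}4\Big(\int t^2d\zeta-u^2\Big),\tag{16}$$

$$V(u,\omega)=\min_\zeta F(u,\omega,\zeta),\qquad V^*=\sup_{u,\omega}V(u,\omega).$$

Since $\Phi$ is Lipschitz in $x$ and $u$, both $u$ and $\int h^2d\omega$ stay bounded along a maximizing sequence. By Fatou's lemma, every such sequence has a subsequence that converges, weakly in $\omega$, to a maximizer.

### D. An inequality for concave responses

The next lemma will exclude a gap in $\zeta$ at the origin. Setting the optimality conditions at the two ends of a gap against each other is the strategy used for Ising spins in Refs. [11,13]. The computer-assisted argument of Ref. [11] also starts from concavity of the response. We use instead a single integral inequality.

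Let $\mathcal Dx$ be the standard Gaussian measure. Let $f$ be even and smooth, with bounded derivatives, and suppose that $g=f'$ satisfies $g'>0$ everywhere and $g''\le0$ on $[0,\infty)$. Put $\Lambda(t)=\ln\int e^{tf}\mathcal Dx$. Write $\mathbb E_t$ for the average under $e^{tf-\Lambda(t)}\mathcal Dx$, and define

$$I=\mathbb E_1g^2,\qquad A=\mathbb E_1[xg],\qquad\Sigma=\mathbb E_1f-\Lambda(1).$$

**Lemma 2.**

$$3I\le\mathbb E_1g'^2+AI-\tfrac14I^2+2(A-\Sigma)^2.\tag{17}$$

*Proof.* Let $w=e^{[f-\Lambda(1)]/2}$ and $B=\int xgw\,\mathcal Dx$. The function $gw$ is odd, and its first Hermite coefficient is $B$. Its other components have degree at least three, so

$$3I-2B^2\le\int(gw)'^2\,\mathcal Dx=\mathbb E_1g'^2+\mathbb E_1[g'g^2]+\tfrac14\mathbb E_1g^4.\tag{18}$$

Integration by parts gives

$$\mathbb E_1g'=A-I>0,\qquad\mathbb E_1[xg^3]=\mathbb E_1g^4+3\mathbb E_1[g'g^2].$$

As functions of $|x|$, both $g'$ and $g/x$ are nonincreasing, while $g^2$ increases. Chebyshev's association inequality gives $\mathbb E_1[g'g^2]\le(A-I)I$. With the additional weight $xg$, it also gives $A\,\mathbb E_1g^4\le I\,\mathbb E_1[xg^3]$. Together these imply $\mathbb E_1g^4\le3I^2$. The last two terms of (18) therefore sum to at most $AI-I^2/4$.

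It remains to show that $0\le B\le A-\Sigma$. For convex $f$, the function $\Lambda(t)/t$ is convex (Ref. [21], Theorem 1). Its tangent at $t=1/2$ yields $\Lambda(1)\ge\Lambda'(1/2)=\mathbb E_{1/2}f$. Both $f$ and $xg-f$ increase with $|x|$, so $\mathbb E_1[xg-f]\ge\mathbb E_{1/2}[xg-f]$. Consequently

$$\Sigma\le\mathbb E_1f-\mathbb E_{1/2}f\le A-\mathbb E_{1/2}[xg].$$

Finally, $B=\mathbb E_{1/2}[xg]\int w\,\mathcal Dx$, and $0<\int w\,\mathcal Dx\le1$. ∎

### E. The saddle points

We first record a consequence of the Feynman–Kac formula. Let

$$\mathcal L=\partial_t+\tfrac12\beta^2\partial_x^2+\beta^2\zeta\Phi_x\partial_x .$$

Suppose that a bounded function $D$ satisfies $(\mathcal L+P)D\ge0$ for $x>0$, with bounded $P$. If $D$ vanishes at $x=0$ and is nonpositive on $x>0$ at the final time, then it is nonpositive there at all earlier times.

This principle applies to $\Phi_{xxx}$, because

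$$(\mathcal L+3\beta^2\zeta\Phi_{xx})\Phi_{xxx}=0.\tag{19}$$

Taking $\zeta(t)\equiv1$ shows that (6) extends to all $\kappa\ge-\beta\theta$. For these $\kappa$ we obtain $0\le v'=\phi_{xxxx}(\kappa,0)+2v^2\le2v^2$. It follows that

$$r(y)=y+\frac{T}{v(\beta y/2-\beta\theta)}\quad\text{is nondecreasing for }y\ge0.\tag{20}$$

In this notation, the second condition in (7) reads $r(1/K)<K+1/K$.

**Lemma 3.** *Assume (6). Every maximizer of $V$ has $\omega=\delta_h$ for some $h\in[0,K]$, and $h>0$ if and only if (7) holds.*

*Proof.* Let $(u,\omega)$ be a maximizer, and let $\zeta$ be the corresponding unique minimizer. Start $X$ at $\beta h$ with $h$ distributed as $\omega$, and put $\Gamma(t)=\mathbb E\Phi_x(t,X_t)^2$. By (15), $\Gamma'=\beta^2\mathbb E\Phi_{xx}^2$.

*Step 1: stationarity.* For nearby $(u',\omega')$ with minimizer $\zeta'$, we have $F(u',\omega',\zeta')\le V^*\le F(u,\omega,\zeta')$. Uniqueness implies that $\zeta'\to\zeta$ as the perturbation vanishes. We may therefore vary $u$ and $\omega$ at fixed $\zeta$.

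Mixing $\omega$ with a point mass shows that $\omega$ is carried by the maximizers of

$$h\mapsto\Phi(0,\beta h)-\beta h^2/2K.\tag{21}$$

Varying $u$ and using (14) gives $u=\mathbb E\Phi_{xx}(1,X_1)+\Gamma(1)$. This is an average of $S^2$, so $\Gamma(1)<u\le1$.

The first variation of $F$ in $\zeta$ is $\frac12\beta^2\int[\Gamma(t)-t]\,\delta\zeta(t)\,dt$. Hence each point $q$ of the support of $\zeta$ minimizes $\int_q^1[\Gamma(t)-t]dt$. Since $\Gamma(1)<1$ and $\Gamma(0)\ge0$, this implies

$$\Gamma(q)=q,\qquad\Gamma'(q)\le1\qquad(q\in\operatorname{supp}\zeta).\tag{22}$$

In particular $q\le\Gamma(1)<u$, and so $\Phi(u,x)=\phi(-\beta\theta,x)$.

*Step 2: the field has constant modulus.* Apply the Feynman–Kac formula to (19) on $[0,u]$. The final value is nonpositive by (6). It is not identically zero, since $\phi_x$ is bounded and nonconstant. Thus $\Phi_{xxx}(0,x)<0$ for $x>0$.

It follows that $\Phi_x(0,\beta h)/h$ is strictly decreasing, and (21) has a single maximizer $h$. Therefore $\omega=\delta_h$, with

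$$m:=h/K=\Phi_x(0,\beta h)\le1 .$$

By (15) and (22), the susceptibility is

$$\chi:=\beta\Phi_{xx}(0,\beta h)=\beta\Big[u-\Gamma(1)+\int_0^1\zeta\,\Gamma'dt\Big]=\beta\int_0^u\zeta\,dt.\tag{23}$$

*Step 3: $h>0$ implies (7).* Let $q_0$ be the smallest point of the support. It is positive, because $\Gamma(0)=m^2>0$. The variable $y=X_{q_0}/\beta$ is Gaussian with mean $h$ and variance $q_0$. For every bounded odd function $\varphi$ we then have $\mathbb E\varphi(y)=\mathbb E[\varphi(y)\tanh(hy/q_0)]$.

Apply this identity to $\Phi_x(q_0,\beta y)$ and to $\tanh(hy/q_0)$, and put $\tau=h^2/q_0$. The Cauchy–Schwarz inequality and (22) give

$$m^2\le q_0\int\tanh(\tau+\sqrt\tau\,x)\,\mathcal Dx<q_0\tau=K^2m^2.\tag{24}$$

Hence $K>1$.

Next, let $\psi(t,x)=\phi(-\beta\theta+\frac12\beta^2\int_t^u\zeta,\,x)$ and $D=\Phi_x-\psi_x$. For $x>0$ and $t\le u$,

$$(\mathcal L+\beta^2\zeta\psi_{xx})D=-\tfrac12\beta^2(1-\zeta)\psi_{xxx}\ge0.$$

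Also $D$ vanishes at $x=0$ and at $t=u$. Thus $D\le0$, and (23) gives $\Phi_{xx}(0,0)\le v(\beta\chi/2-\beta\theta)$.

Strict concavity of $\Phi_x(0,\cdot)$ gives $\chi<1/K<\beta\Phi_{xx}(0,0)$. Since $v$ is nondecreasing, the second condition in (7) follows.

*Step 4: $h=0$ implies that (7) fails.* We may assume $K>1$. As $h=0$ maximizes (21), we have $\chi\le1/K<1$. We claim that $\zeta=\delta_0$.

If $q_0$ were positive, the Gaussian Poincaré inequality for the odd nonlinear function $\Phi_x(q_0,\cdot)$ would give $\Gamma(q_0)<q_0\Gamma'(q_0)$, contrary to (22). Thus the origin belongs to the support. Because $\Gamma'(0)=\chi^2<1$, Eq. (22) shows that it is isolated. It therefore carries a mass $\eta>0$.

Suppose that there is a next point $q$ in the support. Both $0$ and $q$ minimize the integral in Step 1, so

$$\int_0^q\Gamma\,dt=q^2/2.\tag{25}$$

Take $f(x)=\eta\,\Phi(q,\beta\sqrt q\,x)$, which satisfies the hypotheses of Lemma 2 by (19). On $[0,q]$ the function $e^{\eta\Phi}$ solves the backward heat equation. By Girsanov's theorem, $X_q/(\beta\sqrt q)$ has the law $e^{f-\Lambda(1)}\mathcal Dx$. Itô's formula, with (15), (22) and (25), now gives

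$$I=\eta^2\beta^2q^2,\qquad\mathbb E_1g'^2=I\,\Gamma'(q)\le I,$$

$$\Sigma=\tfrac12\eta^2\beta^2\!\int_0^q\!\Gamma\,dt=\tfrac14I,\qquad A=I+\eta\beta^2q\,[\Phi_{xx}(0,0)-\eta q]=\chi\sqrt I .$$

Substituting in (17), we obtain $2I\le2A^2-I^2/8$. This requires $\chi>1$, a contradiction.

Hence $\zeta=\delta_0$, and (23) becomes $\chi=\beta u=\beta v(\beta\chi/2-\beta\theta)$. By (20),

$$r(1/K)\ge r(\chi)=\chi+1/\chi\ge K+1/K,$$

so (7) fails. ∎

### F. The equilibrium states

*Proof of Theorem 2.* Let $\mathcal M$ be the set of values $h/K$ at the maximizers of $V$. It is nonempty and compact by Sec. III C, and Lemma 3 gives (b).

For (c), condition (8) means $r(1)\le2$. Then $r(1/K)\le2<K+1/K$ for every $K>1$. By (24), the number $y=m^2/q_0\ge m^2$ satisfies $y\le\int\tanh(K^2y+K\sqrt y\,x)\mathcal Dx\le1$. At $K=1$ this inequality has no positive solution, so $y\to0$ as $K\downarrow1$.

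By Lemma 1, it suffices to prove (a) for $\tilde H$. In $-\tilde H$ the concepts contribute $\frac12KN|\mathbf m|^2+o(N)$. Choose a maximizer $(u,\delta_h)$ and use $\frac12K|\mathbf m|^2\ge hm_1-h^2/2K$. After the change of variables $S_i\to\xi_i^1S_i$, the Parisi formula and Gaussian concentration give

$$N^{-1}\ln\tilde Z\ge V^*-o(1)\quad\text{in probability.}\tag{26}$$

For $\mathbf y\in\mathbb R^p$, let $\omega_{\mathbf y}$ be the law of $K|\sum_\mu y_\mu\xi_1^\mu|$. Let $d(\mathbf y)$ be the distance from $\mathbf y$ to the set of vectors $\pm m\mathbf e_\mu$ with $m\in\mathcal M$. We claim that there is $c>0$, independent of $p$, such that

$$V(u,\omega_{\mathbf y})\le V^*-c\qquad\text{if }0\le u\le1,\quad|\mathbf y|\le2,\quad d(\mathbf y)\ge\delta/2.\tag{27}$$

Otherwise there would be a maximizing sequence of this form, and along a subsequence $\omega_{\mathbf y}\to\delta_{Km}$ with $m\in\mathcal M$. These laws are uniformly sub-Gaussian, so their moments converge. Hence $|\mathbf y|\to m$ and

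$$\operatorname{Var}\Big[\Big(\sum_\mu y_\mu\xi_1^\mu\Big)^2\Big]=2\Big(|\mathbf y|^4-\sum_\mu y_\mu^4\Big)\to0.$$

It follows that $|\mathbf y|^2-\max_\mu y_\mu^2\to0$, and so $d(\mathbf y)\to0$. This contradiction proves (27).

With probability tending to one, the matrix $(\xi_i^\mu)$ has norm at most $2\sqrt N$, so every state has $|\mathbf m|\le2$. Cover this ball, and the interval $[0,1]$, by nets of small mesh $\ell<\delta/2$. The number of pairs $(\mathbf y,u)$ is at most $(C/\ell)^{p+1}=e^{o(N)}$.

The states with $|\mathbf m-\mathbf y|\le\ell$ and $|a_D-u|\le\ell$ contribute to $\tilde Z$ at most

$$Z_u\exp\big[N\big(-\tfrac12\beta K|\mathbf y|^2+C\ell^2\big)\big],\qquad h_i=K\sum_\mu y_\mu\xi_i^\mu .$$

Apply (13) with the minimizer $\zeta$ of $F(u,\omega_{\mathbf y},\cdot)$. The terms $\Phi(0,\beta h_i)$ are independent and uniformly sub-Gaussian, and $\ln Z_u$ has Gaussian concentration given the concepts. Except with exponentially small probability, the contribution is therefore at most $\exp\{N[V(u,\omega_{\mathbf y})+C\ell]\}$.

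A union bound over the pairs, together with (27), gives

$$N^{-1}\ln\tilde Z\big(d(\mathbf m)>\delta\big)\le V^*-c+C\ell+o(1).$$

For small $\ell$, comparison with (26) proves (a). ∎

Using the whole net in the last step also shows that the free energy per neuron converges in probability to $-TV^*$.

## IV. Networks with discrete neurons

In this section and the next we assume (4) and $\alpha\to0$.

For three-state neurons, $\phi=\ln[(1+c\cosh x)/3]$ with $c=2e^\kappa$. For $x>0$ the third derivative has the sign of $1-2c^2-c\cosh x$. Thus (6) holds exactly when $\theta\le T\ln4$. For these thresholds, since $v=c/(1+c)$, the categorization phase is

$$K>\max(1,T),\qquad\theta<\frac1{2K}+T\ln\frac{2(K-T)}T.\tag{28}$$

For any finite $Q$ at $\theta=0$, one has $\phi(0,x)=\ln[\sinh(Qy)/(Q\sinh y)]$ with $y=x/(Q-1)$. Condition (6) holds because $z^3\cosh z/\sinh^3z$ decreases for $z>0$. This monotonicity is equivalent to $3\sinh2z\le2z(\cosh2z+2)$, which follows from the power series.

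Moreover $v(\beta/2)\ge v(0)\ge1/3$, so (8) holds for $T\le1/3$. Every $Q$ therefore attains the number $s_c$, and by Theorem 1 no threshold improves on it.

For comparison, the zero-temperature replica-symmetric equations of Ref. [4] in the binary regime reduce formally, in our limit, to $m=\mathrm{erf}(Km/\sqrt2)$. This has a positive solution only for $s>(\pi/2)s_c$. By Theorem 2, the true critical number for binary neurons is $s_c$ at every $0<T\le1$.

## V. Network with continuous neurons

Ellis, Monroe and Newman [22] proved that the mean response is concave for positive fields whenever the single-site density is proportional to $e^{-\mathcal U(S)}$, with $\mathcal U$ even, smooth and confining and $\mathcal U'$ convex on $[0,\infty)$. Taking $\mathcal U=\beta\theta S^2+S^{2j}$ and $j\to\infty$ gives (6) for $Q=\infty$. Hence (7) determines the categorization phase at every threshold and every positive temperature, with

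$$v(\kappa)=\frac{\int_0^1S^2e^{\kappa S^2}dS}{\int_0^1e^{\kappa S^2}dS}.$$

By (20), there is a single critical number of examples $s_*(T,\theta)$. It equals $s_c$ throughout the range (8), which contains the rectangle $T\le1/3$, $\theta\le1/2$.

As $T\to0$, the quantity $\beta v(\beta/2K-\beta\theta)$ tends to $1/(2\theta-1/K)$ if $2\theta>1/K$, and it diverges otherwise. The second condition in (7) becomes $2\theta<K+1/K$. We conclude that

$$\lim_{T\to0}\frac{s_*}{s_c}=\begin{cases}1,&\theta\le1,\\[2pt]\big(\theta+\sqrt{\theta^2-1}\big)^2,&\theta>1.\end{cases}\tag{29}$$

Thus the gain $1/2\theta$ of the neurons can be lowered from infinity to $1/2$ without changing the limiting number of examples required. Any further reduction increases that number.

## VI. Summary and concluding remarks

We have studied how many small examples a fully connected Hebbian network needs in order to categorize in equilibrium, at $T>0$ and in the limit (4). For error-free pieces of mean size $1\le k\ll p$, at least $s_c\simeq pN/k^2$ pieces per concept are needed, whatever the number of states and the threshold. Each bit of a concept must then be seen about $p/k$ times, although every piece is free of errors.

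At vanishing load, under the concavity condition (6) and in the range (8), this bound is sharp. The transition is continuous, and a typical equilibrium state assembles one puzzle. The robustness to threshold and synaptic noise observed in Ref. [4] becomes, in this regime, an exact independence. There is no conflict with the gain in capacity found there, which occurs at $\alpha s$ of order one.

Several cases remain open. At a fixed positive load, and for three-state neurons with $\theta>T\ln4$, we have proved only the lower bound. We have not treated $T=0$ itself, metastable states, or the dynamics. It would be of interest to know whether a network started from a single piece can find the concept as soon as $s$ exceeds $s_c$.
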